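# A Short Proof of Dimensionality Reduction for KDE Mode Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the maximum of a kernel density estimate is a basic task in high-dimensional data analysis. Luo, Musco and Widdershoven (2023) showed that, for the Gaussian, logistic, sigmoid, Cauchy and generalized Gaussian ($\alpha\le1$) kernels, the task can be solved after a random projection to polylogarithmic dimension, with the answer mapped back by one weighted average. We give a short proof of their theorem, for the same algorithm and with a slightly smaller dimension. The projection is analyzed by Jensen's inequality, and the recovery by the pairwise formula for variance and a tangent line. The proof needs no Lipschitz extension, no auxiliary dimension and no truncation of the kernel. The only result it quotes is the Johnson–Lindenstrauss lemma.

## 1 Introduction

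Let $M=\{m_1,\dots,m_n\}\subset\mathbb R^d$ be a set of $n\ge2$ *centers*, and let $\kappa$ be a non-increasing function of squared distance. The associated *kernel density estimate* (KDE) and its maximum value are

$$
\mathcal K_M(x)=\frac1n\sum_{i=1}^n\kappa\big(\|x-m_i\|^2\big),\qquad \mathcal K^*=\max_{x\in\mathbb R^d}\mathcal K_M(x).
$$

The mode finding problem asks for an *$\epsilon$-approximate mode*, that is, a point $x$ with $\mathcal K_M(x)\ge(1-\epsilon)\mathcal K^*$. Grid search takes time exponential in $d$. It is therefore useful to replace $M$ by its image $\Pi M$ under a random matrix $\Pi\in\mathbb R^{w\times d}$ with few rows, provided that a good point for $\mathcal K_{\Pi M}$ can be turned into a good point for $\mathcal K_M$.

### 1.1 Prior Work

Lee et al. (2021) introduced this reduction for the Gaussian kernel, together with a recovery rule modeled on the mean-shift algorithm. Luo et al. (2023) extended both to other kernels. These are the only proofs we know of, and they share four steps.

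1. Centers beyond a critical radius from the mode are discarded, and the effect of $\Pi$ on the remaining terms is estimated. For general kernels, Luo et al. control the radius and the error through two-sided bounds on $t\kappa'(t)/\kappa(t)$.
2. The extension theorem of Kirszbraun (1934) supplies a point of $\mathbb R^d$ that is at least as close to each $m_i$ as the low-dimensional solution is to $\Pi m_i$.
3. The centers are lifted to $\mathbb R^{d+1}$, so that these $n$ inequalities become equalities.
4. The monotonicity theorem for mean-shift (Comaniciu and Meer, 2002) is applied to the lifted KDE, and the extra coordinate is dropped.

Our argument draws on two older ideas. The first is that variance depends only on pairwise distances. This is the folklore reason why random projections preserve the $k$-means cost. It is explained by Makarychev et al. (2019, Section 1.1), who turn to Kirszbraun's theorem for objectives that are not quadratic. It is also the algebraic step in standard proofs of that theorem. The second idea is to bound a convex kernel from below by its tangent lines, as in the analyses of mean-shift by Comaniciu and Meer (2002) and Fashing and Tomasi (2005).

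### 1.2 Our Results

Our contribution is a simpler proof of the following statement.

**Theorem 1.1.** *Let $\kappa$ be the Gaussian, logistic, sigmoid or Cauchy kernel, or a generalized Gaussian kernel with $0<\alpha\le1$. Let $\epsilon,\delta\in(0,1)$ and $\beta\in[0,1]$, and let $\Pi$ be a random Johnson–Lindenstrauss (JL) matrix with*

$$
w=O\!\left(\frac{\log^2(n)\,\log(n/\delta)}{\epsilon^2}\right)
$$

*rows. With probability at least $1-\delta$, for every $\tilde x\in\mathbb R^w$ with $\mathcal K_{\Pi M}(\tilde x)\ge(1-\beta)\max_y\mathcal K_{\Pi M}(y)$, Algorithm 1 returns a point $x'\in\mathbb R^d$ with*

$$
\mathcal K_M(x')\ge(1-\epsilon-\beta)\,\mathcal K^*.
$$

*The recovery takes $O(nd)$ time. For the Cauchy kernel, $w=O(\log(n/\delta)/\epsilon^2)$ rows suffice.*

This is Theorem 1.1 of Luo et al. (2023), including their sharper bound for the Cauchy kernel, with $\log^2 n$ in place of $\log^2(n/\epsilon)$. The proof works for every log-convex kernel (Definition 2.1), with constants that do not depend on the kernel.

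Like the earlier papers, we evaluate the projected KDE at the image of a true mode $x^*$. If $\Pi$ has distortion $1+\gamma$, we show that

$$
\mathcal K_{\Pi M}(\Pi x^*)\ge(\mathcal K^*)^{1+\gamma}
\qquad\text{and}\qquad
\mathcal K_M(x')\ge\mathcal K_{\Pi M}(\tilde x).
$$

The first inequality replaces step 1, and treats near and far centers alike. The second is what steps 2–4 were used to establish. We obtain it directly, by observing that a convex kernel does not need all $n$ distances to be controlled. One weighted average of their squares is enough, and its weights are exactly those that define $x'$.

The same calculations also give the quasi-polynomial time guarantee of Luo et al. (2023, Theorem 1.2), where the exponent is $\tilde O(\log^3(n)/\epsilon^2)$.

**Theorem 1.2.** *For the kernels of Theorem 1.1, an $\epsilon$-approximate mode can be found with probability at least $1-n^{-10}$ in time $2^{O(\log^2(n)/\epsilon)}+O(nd\log^3(n)/\epsilon^2)$.*

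**Paper Structure.** Section 2 sets up the kernels and two identities for variance. Section 3 analyzes the projection, and Section 4 analyzes the recovery and completes the proof of Theorem 1.1. Section 5 proves Theorem 1.2. Section 3.1 and Appendix A treat kernels that are not log-convex, and neither theorem depends on them.

## 2 Preliminaries

**Notation.** All norms are Euclidean. A *kernel* is a continuous non-increasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ that is differentiable on $(0,\infty)$. We omit the constant that normalizes a KDE to a density, since it does not affect which points are approximate modes.

Projecting a point onto the convex hull of $M$ increases none of its distances to the centers, so $\mathcal K_M$ attains its maximum. We fix a maximizer $x^*$ before $\Pi$ is drawn. Note that $\mathcal K^*\ge\mathcal K_M(m_1)\ge1/n$.

**Log-Convex Kernels.** We use a single property of the five kernels.

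**Definition 2.1.** We call a kernel *log-convex* if $\kappa=e^{-f}$, where $f'$ is positive and non-increasing on $(0,\infty)$.

The following table verifies this property.

| Kernel | $\kappa(t)$ | $f'(t)$ |
|---|---|---|
| Gaussian | $e^{-t}$ | $1$ |
| Generalized Gaussian, $0<\alpha\le1$ | $e^{-t^\alpha}$ | $\alpha t^{\alpha-1}$ |
| Cauchy | $1/(1+t)$ | $1/(1+t)$ |
| Sigmoid | $1/\cosh\sqrt t$ | $\tanh(\sqrt t)/(2\sqrt t)$ |
| Logistic | $1/\cosh^2(\sqrt t/2)$ | $\tanh(\sqrt t/2)/(2\sqrt t)$ |

In the last two rows, $\tanh(u)/u$ is non-increasing because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$.

A log-convex kernel is convex, since $-\kappa'=f'e^{-f}$ is a product of positive non-increasing functions. Also, $f$ is concave with $f(0)=0$, so $f(ct)\le cf(t)$ for $c\ge1$. Equivalently,

$$
\kappa(ct)\ge\kappa(t)^c\qquad\text{for all }c\ge1,\ t\ge0. \tag{1}
$$

**Johnson–Lindenstrauss Lemma.** We use the lemma in the following standard form.

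**Fact 2.2** (Johnson and Lindenstrauss, 1984; Dasgupta and Gupta, 2003; Achlioptas, 2003). *Fix $n+1$ points in $\mathbb R^d$, $\gamma>0$ and $\delta\in(0,1)$. Let $\Pi$ be a suitably scaled random Gaussian or sign matrix with $O(\log(n/\delta)/\min(1,\gamma^2))$ rows. With probability at least $1-\delta$, every pair $u,v$ of the points satisfies $\|u-v\|^2\le\|\Pi u-\Pi v\|^2\le(1+\gamma)\|u-v\|^2$.*

A *JL matrix* is any random matrix with this guarantee. Applied to $M\cup\{x^*\}$, the guarantee gives, for all $i$ and $j$,

$$
\|\Pi x^*-\Pi m_i\|^2\le(1+\gamma)\|x^*-m_i\|^2, \tag{2}
$$

$$
\|m_i-m_j\|^2\le\|\Pi m_i-\Pi m_j\|^2. \tag{3}
$$

**Weighted Variance.** Let $p$ be a probability vector, let $v_1,\dots,v_n$ be points of a Euclidean space, and put $\bar v=\sum_ip_iv_i$. Expanding the squares around $\bar v$ shows that, for every $y$,

$$
\sum_ip_i\|y-v_i\|^2=\|y-\bar v\|^2+\sum_ip_i\|\bar v-v_i\|^2. \tag{4}
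$$

Setting $y=v_j$ and averaging over $j$ with weights $p_j$ gives

$$
\sum_ip_i\|\bar v-v_i\|^2=\frac12\sum_{i,j}p_ip_j\|v_i-v_j\|^2. \tag{5}
$$

## 3 Preserving the Mode Value

We first show that the projected KDE is still large at the image of the mode.

**Lemma 3.1.** *If $\kappa$ is log-convex and (2) holds, then $\mathcal K_{\Pi M}(\Pi x^*)\ge n^{-\gamma}\mathcal K^*$. For the Cauchy kernel, we also have $\mathcal K_{\Pi M}(\Pi x^*)\ge\mathcal K^*/(1+\gamma)$.*

*Proof.* Put $r_i=\|x^*-m_i\|^2$. Using in turn (2), (1), Jensen's inequality for $u\mapsto u^{1+\gamma}$, and $\mathcal K^*\ge1/n$, we get

$$
\mathcal K_{\Pi M}(\Pi x^*)\ \ge\ \frac1n\sum_i\kappa\big((1+\gamma)r_i\big)\ \ge\ \frac1n\sum_i\kappa(r_i)^{1+\gamma}\ \ge\ (\mathcal K^*)^{1+\gamma}\ \ge\ n^{-\gamma}\mathcal K^*. \tag{6}
$$

For the Cauchy kernel, follow the first inequality with $\kappa((1+\gamma)r)\ge\kappa(r)/(1+\gamma)$. ∎

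### 3.1 Other Kernels

Luo et al. (2023, Theorem 3.1 and Lemma 3.4) also show that the mode value is preserved for kernels outside Theorem 1.1. We state these results here and give short proofs in Appendix A.

**Theorem 3.2.** *Let $\kappa$ be any kernel and let $0<\epsilon\le1$. Suppose that $\xi,L>0$ satisfy $\kappa(\xi)\le\epsilon/(2n)$ and $-t\kappa'(t)\le L\kappa(t)$ for $0<t\le\xi$. If (2) and (3) hold with $\gamma=\epsilon/(2L)$, then*

$$
(1-\epsilon)\mathcal K^*\le\max_{y\in\mathbb R^w}\mathcal K_{\Pi M}(y)\le\mathcal K^*. \tag{7}
$$

**Corollary 3.3.** *Suppose that $\kappa$ is relative-distance smooth, meaning that $\kappa>0$ and that, for constants $c_1,d_1,q_1,c_2,d_2>0$,*

$$
c_1t^{d_1}-q_1\le-\frac{t\kappa'(t)}{\kappa(t)}\le c_2t^{d_2}\qquad\text{for all }t>0.
$$

*Then a JL matrix with $O\big(\log^{2d_2/d_1}(n/\epsilon)\log(n/\delta)/\epsilon^2\big)$ rows satisfies (7) with probability at least $1-\delta$.*

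## 4 Recovering an Approximate Mode

The recovery rule is that of Lee et al. (2021) and Luo et al. (2023). It computes mean-shift weights in $\mathbb R^w$ and uses them to average the original centers.

> **Algorithm 1: Mode Recovery**
>
> **Input:** a convex kernel $\kappa$, the centers $M$, their images $\Pi M$, and a point $\tilde x\in\mathbb R^w$.
>
> 1. Set $t_i=\|\tilde x-\Pi m_i\|^2$ and $a_i=-\kappa'(t_i)$, using the right derivative at $0$.
> 2. If some $a_j$ is infinite, return $x'=m_j$.
> 3. Otherwise set $p_i=a_i/\sum_ja_j$ and return $x'=\sum_ip_im_i$.

Line 2 covers a case in which the published formula is undefined. Among the five kernels, it arises only for a generalized Gaussian with $\alpha<1$, when $\tilde x=\Pi m_j$. For a log-convex kernel, every $a_i$ is positive.

**Lemma 4.1.** *Suppose that $\kappa$ is convex and (3) holds. For every $\tilde x$ for which the $a_i$ are not all zero, $\mathcal K_M(x')\ge\mathcal K_{\Pi M}(\tilde x)$.*

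*Proof.* Put $s_i=\|x'-m_i\|^2$. If Line 2 applies, then $\tilde x=\Pi m_j$ and $x'=m_j$. Hence (3) gives $s_i\le t_i$ for all $i$, and we are done. Otherwise,

$$
\sum_ip_is_i\ =\ \frac12\sum_{i,j}p_ip_j\|m_i-m_j\|^2\ \le\ \frac12\sum_{i,j}p_ip_j\|\Pi m_i-\Pi m_j\|^2\ \le\ \sum_ip_it_i. \tag{8}
$$

The equality is (5), and the first inequality is (3). The last follows from (5) and (4) with $v_i=\Pi m_i$ and $y=\tilde x$. A convex function lies above its tangent lines, and $a$ is a positive multiple of $p$. Therefore

$$
\sum_i\kappa(s_i)\ \ge\ \sum_i\kappa(t_i)+\sum_ia_i(t_i-s_i)\ \ge\ \sum_i\kappa(t_i). \tag{9}
$$

Dividing by $n$ proves the lemma. ∎

*Proof of Theorem 1.1.* Take $\gamma=\epsilon/(1+\ln n)$, so that $n^{-\gamma}\ge e^{-\epsilon}\ge1-\epsilon$. For the Cauchy kernel take $\gamma=\epsilon$, so that $1/(1+\gamma)\ge1-\epsilon$. By Fact 2.2, with the stated number of rows, (2) and (3) hold with probability at least $1-\delta$. On this event, Lemma 4.1, the hypothesis on $\tilde x$, and Lemma 3.1 give

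$$
\mathcal K_M(x')\ \ge\ \mathcal K_{\Pi M}(\tilde x)\ \ge\ (1-\beta)\,\mathcal K_{\Pi M}(\Pi x^*)\ \ge\ (1-\beta)(1-\epsilon)\,\mathcal K^*\ \ge\ (1-\epsilon-\beta)\,\mathcal K^*.
$$

Algorithm 1 uses $n$ evaluations of $\kappa'$ and $O(nw+nd)$ arithmetic operations. This is $O(nd)$, since we may assume $w\le d$: otherwise the identity matrix serves as $\Pi$. ∎

## 5 Solving the Projected Problem

A complete algorithm must also find $\tilde x$. We do this by enumerating averages of a few centers, following the sampling argument of Maurey (see Pisier, 1981) and Inaba et al. (1994). The approach is not new for mode finding. Luo et al. (2023, Section 1.1) note that enumerating candidates, for instance through approximate Carathéodory theorems, gives quasi-polynomial time for the Gaussian kernel. Our point is that (6) and (9) already contain the analysis.

**Lemma 5.1.** *Let $\kappa$ be log-convex and let $k\ge1$ be an integer. Some average $z$ of $k$ centers, with repetitions allowed, satisfies $\mathcal K_M(z)\ge n^{-1/k}\mathcal K^*$.*

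*Proof.* If $x^*$ is a center, take $z=x^*$. Otherwise put

$$
t_i=(1+1/k)\|x^*-m_i\|^2>0,\qquad a_i=-\kappa'(t_i),\qquad p_i=a_i\Big/\sum_ja_j.
$$

Let $\mu=\sum_ip_im_i$ and $V=\sum_ip_i\|\mu-m_i\|^2$. The average $z$ of $k$ centers drawn independently from $p$ has $\mathbb E\|z-\mu\|^2=V/k$. Fix an outcome with $\|z-\mu\|^2\le V/k$, and put $s_i=\|z-m_i\|^2$. Applying (4) at $z$ and then at $x^*$ gives

$$
\sum_ip_is_i\le(1+1/k)V\le\sum_ip_it_i.
$$

Hence (9) holds, so $\mathcal K_M(z)\ge\frac1n\sum_i\kappa(t_i)$. By the last three inequalities of (6) with $\gamma=1/k$, this is at least $n^{-1/k}\mathcal K^*$. ∎

*Proof of Theorem 1.2.* Choose $\Pi$ as in Theorem 1.1, with error $\epsilon/2$ and $\delta=n^{-10}$. Then $w=O(\log^3(n)/\epsilon^2)$, and computing $\Pi M$ takes $O(ndw)$ time. Let $k=\lceil2\ln(n)/\epsilon\rceil$, and let $\tilde x$ maximize $\mathcal K_{\Pi M}$ among all averages of $k$ projected centers. This search takes $O(n^k(n+k)w)=2^{O(\log^2(n)/\epsilon)}$ time. By Lemma 5.1 applied to $\Pi M$, the point $\tilde x$ meets the hypothesis of Theorem 1.1 with $\beta=\epsilon/2$. Algorithm 1 then returns an $\epsilon$-approximate mode. ∎

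## Appendix A: Additional Proofs

### A.1 Proof of Theorem 3.2

*Lower bound.* We claim that, for every $t\ge0$,

$$
\kappa\big((1+\gamma)t\big)\ge\Big(1-\frac\epsilon2\Big)\kappa(t)-\frac{\epsilon}{2n}.
$$

This is clear for $t=0$. For $t\ge\xi$, the right side is at most $0$. For $0<t<\xi$, put $s=\min((1+\gamma)t,\xi)$. The hypothesis on $\kappa'$ says that $u^L\kappa(u)$ is non-decreasing on $(0,\xi]$. Therefore

$$
\kappa\big((1+\gamma)t\big)+\frac{\epsilon}{2n}\ \ge\ \kappa(s)\ \ge\ (t/s)^L\kappa(t)\ \ge\ e^{-\gamma L}\kappa(t)\ \ge\ \Big(1-\frac\epsilon2\Big)\kappa(t),
$$

which proves the claim. Now average the claim over $t=\|x^*-m_i\|^2$. By (2) and $\mathcal K^*\ge1/n$, we get $\mathcal K_{\Pi M}(\Pi x^*)\ge(1-\epsilon)\mathcal K^*$.

*Upper bound.* Without convexity we control each distance separately. We include the classical minimax argument for Kirszbraun's theorem (cf. Schoenberg, 1953), which is the step that Section 4 avoids.

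Fix $y\in\mathbb R^w$ and put $t_i=\|y-\Pi m_i\|^2$. The function

$$
h(x)=\max_i\big(\|x-m_i\|^2-t_i\big)
$$

is continuous and tends to infinity with $\|x\|$, so it has a minimizer $x$. Let $I$ be the set of indices attaining the maximum at $x$, and let $z$ be the point of $\operatorname{conv}\{m_i:i\in I\}$ nearest to $x$. If $z\ne x$, then $\langle z-x,m_i-x\rangle\ge\|z-x\|^2>0$ for all $i\in I$, so a small step toward $z$ would decrease $h$.

Hence $x=\sum_ip_im_i$ for a probability vector $p$ supported on $I$. The derivation of (8) is valid for any probability vector, so

$$
h(x)=\sum_ip_i\big(\|x-m_i\|^2-t_i\big)\le0.
$$

Thus $\|x-m_i\|^2\le t_i$ for every $i$, and $\mathcal K_{\Pi M}(y)\le\mathcal K_M(x)\le\mathcal K^*$. ∎

### A.2 Proof of Corollary 3.3

Write $\kappa=e^{-f}$ with $f\ge0$, and set

$$
\xi=e\left(\frac{q_1+\ln(2n/\epsilon)}{c_1}\right)^{1/d_1}.
$$

By the mean value theorem for $v\mapsto f(e^v)$, there is some $u\in(\xi/e,\xi)$ with

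$$
f(\xi)\ \ge\ f(\xi)-f(\xi/e)\ =\ uf'(u)\ \ge\ c_1(\xi/e)^{d_1}-q_1\ =\ \ln(2n/\epsilon).
$$

So $\kappa(\xi)\le\epsilon/(2n)$, and Theorem 3.2 applies with $L=c_2\xi^{d_2}=O(\log^{d_2/d_1}(n/\epsilon))$. Fact 2.2 with $\gamma=\epsilon/(2L)$ gives the stated number of rows. ∎
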